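# Randomized Confidence Sets in the Presence of Disturbance and Parameter Uncertainty

Claude

*Autonomous unpublished manuscript*

A linear regression of order $m$ with bounded disturbance and $l_2$ bounded parameter uncertainty is considered. The membership set is shown to need exponentially many samples in $m$ when the regressor and the uncertainty are independent and one of them is rotation invariant. A recursive confidence set is then constructed from randomized regressors. It contains the true parameter with prescribed probability for every disturbance and uncertainty that obey the bounds and do not anticipate the randomization. If the uncertainty escapes every slightly smaller ball with a fixed probability, the set reaches a given diameter after a number of samples linear in $m$. The disturbance bound need not be tight. Finally, for zero disturbance and sufficiently high order, the necessary number of samples over all procedures is determined up to a factor $m$ and polynomial factors, which identifies the exact constant in its exponent.

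**Key Words:** set membership identification, parameter uncertainty, randomized regressor, confidence set, sample complexity.

## 1. Introduction

The membership set collects the parameters that cannot be excluded by the data and the noise bounds. It contains the true parameter without any statistical assumption. Such assumptions enter only when one asks how fast it shrinks, a question well studied for additive disturbance$^{1),2)}$. Recent work gives rates for dynamical systems$^{3),4)}$, including a dimension dependent rate for disturbances in a ball$^{4)}$. For additive noise such as the uniform one, the rate of the membership set in the number of samples is minimax optimal$^{5)}$.

Kitamura and Fujisaki$^{6)}$ added a time varying $l_2$ bounded uncertainty to the parameter. They proved convergence for periodic regressors, and with Bai$^{7)}$ for persistently exciting ones. The theorem of the reference$^{6)}$ requires the disturbance and the uncertainty to be independent, and both bounds to be tight in every direction.

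In this paper, we ask whether the membership set remains efficient under parameter uncertainty. There is a reason for doubt that has no counterpart for additive disturbance. The membership set allows the uncertainty to be aligned with the current regressor. An uncertainty that cannot foresee a random regressor is almost orthogonal to it when the order is high. How many samples can be saved by using this fact, without assuming a distribution, a mean or a variance for the uncertainty?

We first record that the membership set needs exponentially many samples in rotation invariant situations (Theorem 1). We then construct a confidence set for which linearly many suffice (Theorem 2). Tightness is replaced by a weaker condition, which for independent identically distributed (i.i.d.) uncertainty is also necessary for convergence (Corollary 1). Next, we find the exact exponential dependence on the accuracy when the disturbance is zero and the order is high (Theorem 3). The lower bound covers all set estimators and all feedback choices of the regressor. A numerical example compares the two sets.

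Several ingredients come from earlier work. Randomized inputs have been used against arbitrary additive noise$^{8),9)}$, and guaranteed confidence sets are available for drifting parameters$^{10)}$. A recent stochastic membership set$^{11)}$ converges when the noise covariance is known. The distribution of a random coefficient can be estimated$^{12),13)}$, in particular through its moments. Our target is different: it is the center of the ball containing the coefficients, which need not be their mean, and the coefficients need not be identically distributed. We combine constraints into one quadratic, as bounding ellipsoid algorithms do$^{14)}$. The weights follow the primal-dual approach to the minimum enclosing ball$^{15)}$, with online gradient descent$^{16)}$. Theorem 3 uses the method of polynomial approximation and moment matching$^{17)}$, and a related extrapolation problem is treated in the reference$^{18)}$.

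## 2. The Membership Set and Confidence Sets

Consider the system

$$y_i=\phi_i^T(\theta+\eta_i)+v_i,\qquad i=1,\dots,N,\tag{1}$$

with output $y_i\in\mathbf R$, regressor $\phi_i\in\mathbf R^m$ and unknown parameter $\theta\in\mathbf R^m$. The disturbance and the uncertainty satisfy

$$|v_i|\le\epsilon,\qquad \|\eta_i\|\le\delta,\tag{2}$$

where $\|\cdot\|$ is the $l_2$ norm and $\epsilon\ge0$, $\delta>0$ are known. Dividing (1) by $\delta$, we set $\delta=1$ throughout. The membership set is$^{6)}$

$$\Omega^N=\{x\in\mathbf R^m:\ |y_i-\phi_i^Tx|\le\epsilon+\|\phi_i\|,\ i=1,\dots,N\}.$$

For i.i.d. uncertainty, the bound is called tight$^{6)}$ if, for all $\mu>0$ and all unit vectors $u$,

$$\operatorname{Prob}\{u^T\eta_i\ge1-\mu\}\ge p_\eta(\mu)>0.\tag{3}$$

A *procedure* chooses each $\phi_i$ from its past record and fresh random numbers, and returns a set $\Theta^N$. Let $\mathcal F_i$ be the $\sigma$-field of everything that has occurred up to time $i$. Let $\mathcal G_i$ be generated by $\mathcal F_{i-1}$, $v_i$ and $\eta_i$.

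**Definition 1.** A sequence $(v_i,\eta_i)$ is *admissible* if it satisfies (2) and the random numbers drawn at time $i$ are independent of $\mathcal G_i$. A procedure is *valid with confidence* $1-\gamma$ if $\operatorname{Prob}\{\theta\in\Theta^N\}\ge1-\gamma$ for every $\theta$ and every admissible sequence.

Every deterministic sequence satisfying (2) is admissible. The pair $(v_i,\eta_i)$ may also depend on the past in any way, and its two components may depend on each other.

The next condition is used only to bound the size of the set.

**Definition 2.** The bound of the uncertainty is *$(\mu,q)$-minimal* if

$$\operatorname{Prob}\{\|\eta_i-x\|\ge1-\mu\mid\mathcal F_{i-1}\}\ge q$$

for each $i$ and each $\mathcal F_{i-1}$-measurable $x\in\mathbf R^m$.

That is, the uncertainty escapes every ball of radius $1-\mu$ with probability at least $q$. Tightness implies this with $q=p_\eta(\mu)$, as is seen by taking $u$ opposite to $x$. The converse fails. For $m\ge2$, the uniform distribution on two antipodal unit vectors is not tight, but it has $q=1/2$. The uniform distribution on the unit ball has $q=1-(1-\mu)^m$, which increases with $m$.

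Below, dia denotes the diameter, taken as zero for the empty set. The letter $C$ denotes a positive absolute constant whose value may change.

## 3. The Size of the Membership Set in High Order

**Theorem 1.** Let $m\ge2$ and $0<r<1$. Assume that, for each $i$, one of $\phi_i$ and $\eta_i$ has a rotation invariant conditional distribution given the other. Then

$$\operatorname{Prob}\{\operatorname{dia}\Omega^N\le2r\}\le N(2r-r^2)^{(m-1)/2}.\tag{4}$$

*Proof:* Let $u$ be uniform on the unit sphere and put $a=(m-1)/2$. The variable $1-u_1^2$ has density $c\,x^{a-1}(1-x)^{-1/2}$ on $(0,1)$, where $c$ normalizes. Thus

$$\operatorname{Prob}\{1-u_1^2\le x\}=x^a\int_0^1c\,y^{a-1}(1-xy)^{-1/2}dy\le x^a.$$

When $\phi_i$ and $\eta_i$ are nonzero, the cosine of their angle is distributed as $u_1$. Hence the event that $\phi_i\ne0$ and $|\phi_i^T\eta_i|\ge(1-r)\|\phi_i\|$ has probability at most $(2r-r^2)^a$. If it occurs for no $i$, then $\Omega^N$ contains a ball about $\theta$ of radius greater than $r$. $\square$

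The theorem covers i.i.d. uniform uncertainty with any feedback choice of regressors. It also covers any admissible uncertainty with white Gaussian regressors.

Averaging (3) over $u$ gives $p_\eta(\mu)\le\frac12(2\mu-\mu^2)^{(m-1)/2}$ for $\mu<1$. Thus the tightness probability is exponentially small for every distribution.

## 4. Convergence Property of a Randomized Confidence Set

Fix design parameters

$$0<r\le\tfrac12,\qquad 0<\mu\le r^2/4,\qquad 0<q\le\tfrac12,\tag{5}$$

and define

$$s_0=1-r^2,\quad s_1=(1-\mu)^2,\quad \tau=\sqrt{s_1-s_0},\quad \kappa=\operatorname{arccosh}(q^{-1/2}),\quad A=\frac\kappa\tau.$$

We have $r/\sqrt2\le\tau\le r$, $\kappa>0.88$, $e^\kappa\le q^{-2}$ and $A\ge1$. The number $A$ is of order $r^{-1}\ln(1/q)$.

If the vectors $\theta+\eta_i$ were observed, every nonnegative combination of the constraints $\|\theta+\eta_i-x\|^2\le1$ would give a ball containing $\theta$. We estimate such a combination without bias from the scalar outputs.

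Suppose that a ball $K$ with center $c$ and radius $D$ contains $\theta$, and put $\bar s=(1+2D)^2$. Let $Q$ be a polynomial that is nonnegative on $[0,\bar s]$, and assume that $f(s)=(s-s_0)Q(s)$ satisfies

$$q\min_{[s_1,\bar s]}f+(1-q)\min_{[0,\bar s]}f\ge1.\tag{6}$$

For the current estimate $x_i\in K$, write $z_i=\theta+\eta_i-x_i$ and $S_i=\|z_i\|^2\le\bar s$. Suppose that sample $i$ provides scalars $l_i$, $a_i$ and a vector $g_i$ such that

$$\mathrm E[l_i|\mathcal G_i]=Q(S_i),\quad \mathrm E[a_i|\mathcal G_i]=f(S_i),\quad \mathrm E[g_i|\mathcal G_i]=Q(S_i)z_i,\tag{7}$$

$$\mathrm E[l_i^2|\mathcal G_i]\le V,\quad \mathrm E[a_i^2|\mathcal G_i]\le V,\quad \mathrm E[\|g_i\|^2|\mathcal G_i]\le mV.\tag{8}$$

With $\Pi_K$ the projection onto $K$ and $h=D/\sqrt{mVN}$, define

$$x_1=c,\qquad x_{i+1}=\Pi_K(x_i+hg_i),$$

$$H(x)=\sum_{i=1}^N\left\{a_i-2g_i^T(x-x_i)+l_i(\|x-x_i\|^2-r^2)\right\},$$

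$$\Theta=\{x\in K:\ H(x)\le N/2\}.$$

The quadratic part of $H$ is $L\|x\|^2$, where $L=\sum l_i$. Hence $H$ is stored in $m+2$ numbers, and for $L>0$ the set $\Theta$ is an intersection of two balls, possibly empty.

**Lemma 1.** Let $N\ge800^2\,\bar s^2mV$. For every admissible sequence, $\theta\in\Theta$ with probability at least $0.99$. If the bound is $(\mu,q)$-minimal, then also $\operatorname{dia}\Theta\le2r$ with probability at least $0.99$.

*Proof:* Put $\Gamma=\bar s\sqrt{mVN}\le N/800$. By (7), the $i$th term of $H(\theta)$ has conditional mean

$$Q(S_i)\{\|z_i-(\theta-x_i)\|^2-1\}=Q(S_i)(\|\eta_i\|^2-1)\le0$$

given $\mathcal G_i$. By (8), its $L^2$ norm is at most $(2+4D+4D^2)\sqrt{mV}\le2\bar s\sqrt{mV}$. The centered terms are martingale differences, so Chebyshev's inequality gives

$$\operatorname{Prob}\{H(\theta)>N/2\}\le16\Gamma^2/N^2<0.01.$$

Now assume minimality and move the origin to $c$. By (6), $\mathrm E[f(S_i)|\mathcal F_{i-1}]\ge1$. Also $\bar sQ\ge f$ on $[0,\bar s]$. Therefore

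$$\sum a_i\ge N-\Delta_1,\qquad \bar sL\ge N-\Delta_2,$$

where

$$\Delta_1=\Big|\sum(a_i-\mathrm E[a_i|\mathcal F_{i-1}])\Big|,\qquad \Delta_2=\bar s\Big|\sum(l_i-\mathrm E[l_i|\mathcal F_{i-1}])\Big|.$$

For every $x\in K$, we have $\|x_{i+1}-x\|^2\le\|x_i+hg_i-x\|^2$. Expanding and summing gives

$$2\sum g_i^T(x-x_i)\le \Delta_3\doteq D^2/h+h\sum\|g_i\|^2.$$

Put $d_i=l_i-Q(S_i)$. Since $Q(S_i)\ge0$, we have $\sum l_i\|x-x_i\|^2\ge-\Delta_4$ for every $x\in K$, where

$$\Delta_4=D^2\Big|\sum d_i\Big|+2D\Big\|\sum d_ix_i\Big\|+\Big|\sum d_i\|x_i\|^2\Big|.$$

By (8) and the orthogonality of martingale differences, $\mathrm E\Delta_j\le\Gamma$ for each $j$. By Markov's inequality, $\sum_j\Delta_j<N/2$ with probability at least $0.99$.

On this event, $L>0$ and $H>N/2-Lr^2$ on $K$. For $x',x''\in\Theta$, it follows that

$$\frac N2-Lr^2<H\Big(\frac{x'+x''}2\Big)=\frac{H(x')+H(x'')}2-\frac L4\|x'-x''\|^2\le\frac N2-\frac L4\|x'-x''\|^2.$$

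Hence $\|x'-x''\|<2r$. $\square$

We next construct the statistics. For a polynomial $F(s)=\sum F_js^j$, define

$$F^\sharp(t)=\sum_j\frac{F_j\,t^{2j}}{(2j-1)!!},\qquad F^\flat(t)=\int_0^tF^\sharp=\sum_j\frac{F_j\,t^{2j+1}}{(2j+1)!!},$$

with $(-1)!!=1$. For a standard Gaussian vector $\xi$, the Gaussian moments and integration by parts give

$$\mathrm E\,F^\sharp(\xi^Tz)=F(\|z\|^2),\qquad \mathrm E\,\xi F^\flat(\xi^Tz)=F(\|z\|^2)z.\tag{9}$$

The disturbance is removed by modulating the amplitude. Fix $\sigma>0$. At time $i$, draw a standard Gaussian vector $\xi_i$ and an independent angle $\omega_i$ uniform on $[0,2\pi]$, and apply $\phi_i=\sigma\xi_i\cos\omega_i$. The scaled residual is

$$\rho_i=(y_i-\phi_i^Tx_i)/\sigma=\xi_i^Tz_i\cos\omega_i+v_i/\sigma.$$

For a polynomial $p(t)=\sum p_nt^n$, put $[p]_i=\sum p_n(2\rho_i)^n\cos n\omega_i$.

**Lemma 2.** Let $f$ have degree $k$, and let the absolute values of the coefficients of $Q$ sum to at most $M$. For every admissible sequence,

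$$l_i=[Q^\sharp]_i,\qquad a_i=[f^\sharp]_i,\qquad g_i=[Q^\flat]_i\,\xi_i$$

satisfy (7) and (8) with $V=4M^2(12\Lambda)^{4k}$, where $\Lambda=1+2D+\epsilon/\sigma$.

*Proof:* Condition on $\mathcal G_i$. For $n\ge1$, the function $(2\rho_i)^n$ is a cosine polynomial in $\omega_i$ whose term of frequency $n$ is $2(\xi_i^Tz_i)^n\cos n\omega_i$. Thus the mean of $[p]_i$ over $\omega_i$ is $p(\xi_i^Tz_i)$, whatever $v_i$ is. Now (9) gives (7).

The $L^{4n}$ norm of $\rho_i$ is at most $2\sqrt n\Lambda$, so the $L^4$ norm of $(2\rho_i)^n$ is at most $(4\Lambda)^nn^{n/2}$. The double factorial dividing $t^n$ in $F^\sharp$ or $F^\flat$ is at least $\sqrt{(n-1)!}\ge(n/9)^{n/2}$.

Hence $[Q^\sharp]_i$ and $[Q^\flat]_i$ have $L^4$ norms at most $M(12\Lambda)^{2k}$, and $[f^\sharp]_i$ has at most twice this bound. The Cauchy–Schwarz inequality and $\mathrm E\|\xi_i\|^4\le3m^2$ give (8). $\square$

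We can now state the first main result.

**Theorem 2.** Assume (5), and let $\sigma>0$ and $0<\gamma<1$. There is a procedure that uses independent rotation invariant regressors with $\mathrm E\phi_i\phi_i^T\le\sigma^2I$, takes

$$N\le m\,(2+\epsilon/\sigma)^{CA}\ln(2/\gamma)\tag{10}$$

samples, and is valid with confidence $1-\gamma$. For every admissible sequence whose bound is $(\mu,q)$-minimal, it satisfies

$$\operatorname{Prob}\{\operatorname{dia}\Theta^N\le2r\}\ge1-\gamma.$$

*Proof:* We first find $K$. Take $100m$ samples with $\phi_i=\sigma\xi_i$, and let $c$ be the least squares estimate.

The least singular value of a standard Gaussian $n\times m$ matrix is at least $\sqrt n-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Theorem 6.1 of the reference$^{19)}$). Here it is therefore at least $5\sqrt m$, except with probability $e^{-8}$. By Markov's inequality, the vector with entries $\xi_i^T\eta_i+v_i/\sigma$ has norm at most $150\sqrt m(1+\epsilon/\sigma)$, except with probability $1/225$. Thus the ball with center $c$ and radius $D=30(1+\epsilon/\sigma)$ contains $\theta$ with probability at least $0.99$.

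Next, let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kinds. Choose $k=\lceil4A\rceil\le5A$ and

$$Q(s)=U_{k-1}\big(\sqrt{s/s_0}\big)^2/s_0,\qquad f(s)=T_k\big(\sqrt{s/s_0}\big)^2-1.$$

Then $Q\ge0$ and $f\ge-1$ on $[0,\infty)$. For $s\ge s_1$, we have $\sqrt{s/s_0}\ge\sqrt{1+\tau^2}\ge\cosh(\tau/2)$, so

$$f(s)+1\ge\cosh^2 2\kappa\ge q^{-2}\ge2/q.$$

This proves (6).

The recurrence for $U_k$ and $s_0\ge3/4$ allow $M=12^k$. Lemma 2 then allows $V=(60\Lambda)^{20A}$, with $\Lambda=61(1+\epsilon/\sigma)$. By Lemma 1, a run of at most $m(2+\epsilon/\sigma)^{CA}$ samples returns a set that misses $\theta$ with probability at most $0.02$. Under minimality, its diameter exceeds $2r$ with probability at most $0.02$. Both statements hold conditionally on any earlier history.

Finally, make $n=\lceil8\ln(1/\gamma)\rceil$ runs, and return the points that lie in more than $2n/3$ of the sets. By the Azuma–Hoeffding inequality, each kind of failure occurs in $n/3$ or more runs with probability at most $e^{-n/8}\le\gamma$. This proves validity. Any two returned points share more than $n/3$ of the sets. If fewer than $n/3$ sets are too large, their distance is therefore at most $2r$. $\square$

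Theorem 1 applies to the data of this procedure. Fix $r$, $\mu$, $q$, $\gamma$ and $\epsilon/\sigma$, and let $m$ grow. Then the membership set computed from the same samples has diameter greater than $2r$ with probability tending to one.

For a finite impulse response model, these regressors can be realized by using every $m$th output. This multiplies the duration by $m$, and admissibility must then hold for each block of inputs.

The next result shows that, for i.i.d. uncertainty, minimality is the exact condition for convergence, and that $q$ need not be known.

**Corollary 1.** Let $\eta_i$ be independent of $\mathcal F_{i-1}$ and have a fixed distribution. Let $\delta_*\le1$ be the radius of the smallest ball containing its support, and let $v_i$ be arbitrary subject to admissibility.

(i) If $\delta_*=1$, then $\operatorname{dia}\Theta^N\to0$ with probability one for a procedure that depends only on $m,\epsilon,\sigma,\gamma$. This procedure satisfies $\operatorname{Prob}\{\theta\in\Theta^N\text{ for all }N\}\ge1-\gamma$ for every admissible sequence.

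(ii) If $\delta_*<1$, then every procedure valid with confidence $1-\gamma$ has $\operatorname{dia}\Theta^N\ge2(1-\delta_*)$ with probability at least $1-2\gamma$.

*Proof:* (i) Apply Theorem 2 in consecutive blocks $j=1,2,\dots$ with confidence $1-2^{-j}\gamma$, and intersect the resulting sets. Use $(r,\mu,q)=(1/a,\,1/(4a^2),\,1/b)$, taking each pair of integers $a,b\ge2$ infinitely often. The union bound gives validity.

For each $\mu>0$, the function $x\mapsto\operatorname{Prob}\{\|\eta_i-x\|>1-\mu\}$ is positive, lower semicontinuous, and equal to one for large $\|x\|$. Its infimum is therefore positive. Thus, for each $a$, minimality holds for some $b$, and the Borel–Cantelli lemma gives convergence.

(ii) Let $c_*$ be the center of the smallest ball, and take $w$ with $\|w\|=1-\delta_*$. The parameters $\theta+c_*\pm w$, with the admissible uncertainties $\eta_i-c_*\mp w$, produce the same data as $\theta$. Both belong to $\Theta^N$ with probability at least $1-2\gamma$. $\square$

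## 5. The Necessary Number of Samples

The bound (10) is linear in $m$ but exponential in $A$. We now show that this cannot be avoided in high order, and we find the constant in the exponent.

Let $N^*$ be the least $N$ for which there is a procedure with the following two properties:

- It is valid with confidence $0.9$.
- It satisfies $\operatorname{Prob}\{\operatorname{dia}\Theta^N\le2r\}\ge0.9$ for every $\theta$ and every admissible sequence whose bound is $(\mu,q)$-minimal.

Feedback and regressors of any amplitude are allowed. We write $G$ for a standard Gaussian variable. Since $\tanh0.6>1/2$, we have

$$\cosh^2(x+r)\ge(1+r)\cosh^2x\qquad(x\ge0.6).\tag{11}$$

**Lemma 3.** Let $F$ be a real polynomial of degree at most $k$, with $|F|\le M$ on the complex disc $|s-\bar s|\le\bar s$. If $\|z\|^2\le\bar s$, then

$$\mathrm E\,F^\sharp(\xi^Tz)^2\le(2k+1)M^2,\qquad \mathrm E\|\xi F^\flat(\xi^Tz)\|^2\le6m\bar s(2k+1)M^2.$$

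*Proof:* The case $z=0$ is immediate. Put $S=\|z\|^2>0$ and write $F(s)=\sum c_j(s/S-1)^j$. The Hermite polynomials satisfy $\mathrm E\,\mathrm{He}_{2j}(\sqrt t\,G)=(2j-1)!!\,(t-1)^j$. The first identity of (9) determines the even polynomial $F^\sharp$, so

$$F^\sharp(\sqrt S\,G)=\sum_j c_j\,\mathrm{He}_{2j}(G)/(2j-1)!!.$$

Its second moment is $\sum c_j^2(2j)!!/(2j-1)!!\le(2k+1)\sum c_j^2$. The circle $|s-S|=S$ lies in the given disc, so $\sum c_j^2\le M^2$ by Parseval's identity.

Next, put $p(t)=F^\flat(\sqrt S\,t)$. The second quantity in the lemma equals $(m-1)\mathrm Ep(G)^2+\mathrm EG^2p(G)^2$. Since $p$ is odd, the Gaussian Poincaré inequality gives $\mathrm Ep^2\le\mathrm Ep'^2$. Integration by parts gives $\mathrm EG^2p^2=\mathrm Ep^2+2\mathrm EGpp'$, and hence $\mathrm EG^2p^2\le2\mathrm Ep^2+4\mathrm Ep'^2$. The total is at most

$$(m+5)\,\mathrm Ep'^2=(m+5)S\,\mathrm EF^\sharp(\sqrt S\,G)^2.\qquad\square$$

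The following lemma is proved in Appendix A.

**Lemma 4.** Let $0<w_0\le3/8$ and $B\ge1$, and put $q'=\cosh^{-2}(Bw_0)$. There are probability measures $\nu_0$ and $\nu_1$ such that:

- $\nu_0$ has mass $q'$ at $\tan^2w_0$, and its remaining mass lies in $(-1,0)$;
- $\nu_1$ is carried by $(-1,0]$ and has mass at least $q'$ at $0$;
- $\left|\int\zeta^j\,d(\nu_0-\nu_1)\right|\le3e^{-\pi B/2}$ for every integer $j\ge0$.

**Theorem 3.** Assume (5) and $r\le1/4$.

(i) If $\epsilon=0$, then for every $m$,

$$N^*\le m\,(qr)^{-C}e^{\pi A}.$$

(ii) For every $\epsilon\ge0$, we have $N^*\ge m$. If in addition $m\ge1+800\pi A/(\mu r)^2$, then

$$N^*\ge(qr)^{C}e^{\pi A}.$$

*Proof of (i):* We first localize $\theta$. With $\epsilon=0$ and $\gamma=0.01$, Theorem 2 needs at most $me^{\lambda A}$ samples, for an absolute constant $\lambda\ge1$. If $\lambda r>1/2$, then $A\le3\lambda\kappa$, so this number is at most $mq^{-C}$ and we are done.

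Otherwise, apply Theorem 2 with $\lambda r$ in place of $r$. This replaces $A$ by at most $\sqrt2A/\lambda$, so it costs at most $me^{\pi A}$ samples. If the resulting set is empty or has diameter greater than $2\lambda r$, return it. If not, enclose it in a ball $K$ of radius $D=2\lambda r$. Then $\bar s\le1+Cr$.

We now choose a better polynomial. Put

$$b=\frac{2\bar s-s_0}{1-r},\qquad \zeta=\frac{s-s_0}b,\qquad B=\frac{\kappa+r}{\arctan(\tau/\sqrt b)}.$$

Since $1\le b\le1+Cr$, we have $B\le A+C\kappa$. On the disc $|s-\bar s|\le\bar s$, we have $|\zeta|\le1-r$.

The function

$$R(\zeta)=\frac{\sinh(B\arctan\sqrt\zeta)}{\sqrt\zeta}$$

is analytic in the unit disc and has real Taylor coefficients. The arctangent maps that disc into the strip $|\operatorname{Re}w|<\pi/4$. By the Schwarz lemma, $|R|\le M_0\doteq e^{\pi B/4}$.

Let $P$ be the Taylor polynomial of $R$ of degree $n=\lceil r^{-1}\ln(6M_0^2/r^2)\rceil$. For $|\zeta|\le1-r$, Cauchy's estimates give

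$$|P-R|\le \frac{M_0(1-r)^n}{r}\le\frac r{6M_0},\qquad |P|\le2M_0,\qquad |\zeta P^2-\zeta R^2|\le\frac r2.$$

Set $Q(s)=2P(\zeta)^2/(rb)$, so that $f(s)=2\zeta P(\zeta)^2/r$.

For $s\in[0,\bar s]$, we have $\zeta R^2=\sinh^2(B\arctan\sqrt\zeta)\ge-1$, because the argument of $\sinh$ is real or purely imaginary. For $s\in[s_1,\bar s]$, (11) gives $\zeta R^2\ge\sinh^2(\kappa+r)\ge(1+r)/q-1$. The left side of (6) is thus at least

$$\frac2r\left\{(1+r-q)-(1-q)-\frac r2\right\}=1.$$

Apply $\phi_i=\xi_i$, so that the residual is $\rho_i=\xi_i^Tz_i$, and take

$$l_i=Q^\sharp(\rho_i),\qquad a_i=f^\sharp(\rho_i),\qquad g_i=Q^\flat(\rho_i)\xi_i.$$

Then (9) gives (7). Both $Q$ and $f$ have degree at most $2n+1\le(qr)^{-C}$ and modulus at most $8M_0^2/r$ on the disc. By Lemma 3, (8) holds with

$$V\le CnM_0^4/r^2\le(qr)^{-C}e^{\pi A}.$$

Lemma 1 now gives the stated number of samples. Over both stages, each of the two requirements fails with probability at most $0.03$. $\square$

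*Proof of (ii):* We take $v_i=0$ and fix a unit vector $u$.

For the first assertion, let $\eta_i=\pm u$ with equal probabilities, and reveal these values to the procedure. Draw $\theta$ from a centered Gaussian distribution with covariance $\beta^2I$. If $N<m$, choose a unit vector orthogonal to all regressors. Given the data, the component of $\theta$ along it is still Gaussian with variance $\beta^2$. Hence

$$\operatorname{Prob}\{\theta\in\Theta^N,\ \operatorname{dia}\Theta^N\le2r\}\le2r/\beta.$$

The two requirements force this probability to be at least $0.8$, which fails for large $\beta$.

For the second assertion, put

$$t=\mu r/10,\qquad s_-=(1-2t)s_0,\qquad s_+=(1+3t)s_1,\qquad d=m-1.$$

Define $S(\zeta)=s_-\{1+(1-r)\zeta\}$, and define $w_0\in(0,\pi/2)$ by $S(\tan^2w_0)=s_+$. Since $s_-\ge1-r$ and $5t\le r\tau^2$,

$$w_0^2\le\tan^2w_0\le\frac{\tau^2+5t}{(1-r)^2}\le(1+2r)^2\tau^2\le(3/8)^2.$$

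Apply Lemma 4 with $B=(\kappa-r)/w_0\ge1$. Then $B\ge A-C\kappa$, and (11) gives $q'\ge(1+r)q$.

For $a=0,1$, let $p_a$ be the density of $\sqrt{S(\zeta)/s_-}\,G$, where $\zeta$ has distribution $\nu_a$ and is independent of $G$. Let $\varphi_x$ be the centered Gaussian density with variance $1+x$. For $|x|,|x'|<1$, direct integration gives $\int\varphi_x\varphi_{x'}/\varphi_0=(1-xx')^{-1/2}$. Expanding in powers of $xx'$, we obtain

$$\int\frac{(p_0-p_1)^2}{\varphi_0}=\sum_{j\ge0}\binom{2j}j\frac{(1-r)^{2j}}{4^j}\left(\int\zeta^jd(\nu_0-\nu_1)\right)^2\le\frac{9e^{-\pi B}}r.$$

Since $p_1\ge q\varphi_0$, the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(p_0\,\|\,p_1)\le\int\frac{(p_0-p_1)^2}{p_1}\le\chi\doteq\frac{9e^{-\pi B}}{qr}\le(qr)^{-C}e^{-\pi A}.\tag{12}$$

In experiment $a$, let $y_i=\phi_i^TW_i$, where $W_i=\sqrt{S(\zeta_i)/d}\,Z_i$. Here $\zeta_i$ has distribution $\nu_a$, the vector $Z_i$ is standard Gaussian in the hyperplane $u^\perp$, and all these variables are independent.

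Given the past and $\phi_i$, the output is a known multiple of a variable with density $p_a$. By the chain rule and Pinsker's inequality, the records of the two experiments are within total variation distance $\sqrt{N\chi/2}$.

To obtain bounded uncertainty, condition each $Z_i$ on $|\,\|Z_i\|^2/d-1|\le t$. This event fails with probability at most $2e^{-dt^2/8}$ (Example 2.11 of the reference$^{19)}$), which is at most $2e^{-\pi A}$ by the assumption on $m$. The conditioned experiments are therefore within distance

$$\sqrt{N\chi/2}+4Ne^{-\pi A}.\tag{13}$$

In experiment 0, we have $\|W_i\|^2\le(1+t)s_+\le(1+5t)(1-\mu)\le1$. Thus it is the system (1) with $\theta=0$ and $\eta_i=W_i$.

We check that its bound is $(\mu,q)$-minimal. With probability at least $q'$, we have $\|W_i\|^2\ge(1-t)s_+\ge s_1$, which settles the case $x=0$. For $x\ne0$, the squared cosine of the angle between $W_i$ and $x$ is independent of $\|W_i\|$ and has mean at most $1/d$. It exceeds $t$ with probability at most $1/(dt)\le r/2$. Hence

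$$\|W_i-x\|^2\ge(1-t)^2s_+\ge s_1$$

with probability at least $q'(1-r/2)\ge q$. It follows that $\operatorname{dia}\Theta^N\le2r$ with probability at least $0.9$ in experiment 0.

In experiment 1, we have $\|W_i\|^2\le(1+t)s_-<1-r^2$. Thus there is $r'>r$ such that $\|W_i\mp r'u\|\le1$. Both $\theta=r'u$ and $\theta=-r'u$ explain this experiment with admissible uncertainty. By validity, $\Theta^N$ contains both with probability at least $0.8$. So $\operatorname{dia}\Theta^N\le2r$ with probability at most $0.2$.

Therefore (13) is at least $0.7$, and (12) gives $N\ge(qr)^Ce^{\pi A}$. $\square$

As an illustration, fix $q$, and take $\epsilon=0$, $\mu=r^3$ and $m=\lceil r^{-10}\rceil$. Then Theorem 3 gives

$$\lim_{r\to0}r\ln N^*=\pi\operatorname{arccosh}(q^{-1/2}).$$

For $q=1/2$, the limit is $\pi\ln(1+\sqrt2)\approx2.77$. The uniform distribution on the ball belongs to this class for small $r$. By Theorem 1, the membership set needs $\ln N$ of order at least $m\ln(1/r)$ for it, however the regressors are chosen.

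## 6. Numerical Example

We take the example of the reference$^{6)}$ to high order. Thus $\epsilon=0$, and the $\eta_i$ are i.i.d. uniform on the unit ball. The procedure is not told this distribution. To obtain explicit constants, we assume the prior bound $\|\theta\|\le1$ and use standard Gaussian regressors.

A constant $Q$ suffices here, so no recursion is needed. Define

$$\bar H(x)=\frac1N\sum_{i=1}^N(y_i^2-2y_i\phi_i^Tx)+\|x\|^2-1,\qquad \Theta^N=\{x:\ \bar H(x)\le6/\sqrt N\}.$$

Then $\bar H(\theta)$ is the average of the terms $(\phi_i^T\eta_i)^2-(\phi_i^T\theta)^2+\|\theta\|^2-1$. For any admissible sequence, these have conditional mean $\|\eta_i\|^2-1\le0$ and conditional variance at most $4$. By Cantelli's inequality, $\theta\in\Theta^N$ with probability at least $0.9$.

When nonempty, $\Theta^N$ is the ball with center $\bar g=N^{-1}\sum y_i\phi_i$ and squared radius $6/\sqrt N-\bar H(\theta)+\|\bar g-\theta\|^2$. For the uniform distribution,

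$$\mathrm E\bar H(\theta)=-\frac2{m+2},\qquad \operatorname{Var}\bar H(\theta)\le\frac{17}{4N},\qquad \mathrm E\|\bar g-\theta\|^2\le\frac{2(m+2)}N.$$

Apply Cantelli's and Markov's inequalities, each at level $0.05$. With probability at least $0.9$, the squared radius is at most

$$\frac2{m+2}+\frac{15}{\sqrt N}+\frac{40(m+2)}N.\tag{14}$$

Table 1 compares the two sets. Its entries are evaluated from (4) and (14), without simulation. Intersecting $\Omega^N$ with the prior ball does not affect its lower bound when $\|\theta\|<3/4$.

**Table 1** Number of samples for diameter at most $1/2$ with probability $0.9$

| $m$ | 51 | 101 | 201 | 1001 |
|---|---|---|---|---|
| Necessary for $\Omega^N$ | $8\times10^{8}$ | $8\times10^{17}$ | $7\times10^{35}$ | $2\times10^{179}$ |
| Sufficient for $\Theta^N$ | $6\times10^{5}$ | $3\times10^{5}$ | $4\times10^{5}$ | $10^{6}$ |

## 7. Concluding Remarks

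Under $l_2$ bounded parameter uncertainty, the membership set can need exponentially more samples than a confidence set that assumes no distribution for the uncertainty. The saving requires a regressor that the uncertainty cannot anticipate, and the acceptance of a small probability of missing the true parameter. For i.i.d. uncertainty, valid sets can shrink to a point exactly when no smaller ball contains the uncertainty.

The constant $\pi$ in the exponent has been shown to be exact only for zero disturbance and high order, and the two bounds of Theorem 3 still differ by a factor $m$ and polynomial factors. The exact exponent under nonzero disturbance and limited regressor power remains open.

## Appendix A. Proof of Lemma 4

The construction adapts the classical interpolation formulas for functions of exponential type$^{20)}$ to a strip. Put $\kappa'=Bw_0$. For integers $n$, define

$$t_n=\frac{\pi n}{2B},\qquad \zeta_n=-\tanh^2t_n,\qquad c_n=\frac{2\kappa'\sinh2\kappa'}{\pi^2n^2+4\kappa'^2}.$$

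The partial fraction expansions of $\coth$ and $1/\sinh$ give $\sum c_n=\cosh2\kappa'$ and $\sum(-1)^nc_n=1$. The sums over even and odd $n$ are thus $\cosh^2\kappa'$ and $\sinh^2\kappa'$, respectively. With $\langle x\rangle$ denoting the unit mass at $x$, both

$$\nu_0=q'\langle\tan^2w_0\rangle+q'\sum_{n\text{ odd}}c_n\langle\zeta_n\rangle,\qquad \nu_1=q'\sum_{n\text{ even}}c_n\langle\zeta_n\rangle$$

are probability measures. Since $c_0\ge1$, they have the first two properties.

For the third property, consider

$$\Psi(w)=\frac{w_0\sinh(2\kappa')\,\tan^{2j}w}{(w^2-w_0^2)\sinh(2Bw)}$$

on the strip $|\operatorname{Re}w|\le\pi/4$, where $|\tan w|\le1$. Its residue at each of $\pm w_0$ is $\frac12\tan^{2j}w_0$. Its residue at $\mathrm it_n$ is $-(-1)^nc_n\zeta_n^j$. The sum of all residues is therefore $q'^{-1}\int\zeta^jd(\nu_0-\nu_1)$.

Integrate around the part of the strip with $|\operatorname{Im}w|\le\pi(n+\frac12)/(2B)$. On the horizontal sides, $|\sinh2Bw|\ge1$, so their contribution vanishes as $n\to\infty$. On the vertical sides,

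$$|\sinh2Bw|\ge\sinh(\pi B/2),\qquad |w^2-w_0^2|\ge\tfrac34|w|^2.$$

The integral of $|w|^{-2}$ along each vertical line is $4$. Using $q'\sinh2\kappa'\le2$, $w_0\le3/8$ and $B\ge1$, we conclude that

$$\left|\int\zeta^jd(\nu_0-\nu_1)\right|\le\frac1{2\pi}\cdot\frac{32}3\cdot\frac{2w_0}{\sinh(\pi B/2)}\le\frac4{\pi\sinh(\pi B/2)}\le3e^{-\pi B/2}.\qquad\square$$
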